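\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\it Proof:\quad}}{\hfill$\square$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Separating Noise from Heterogeneity in Federated Learning:\\ A High-Order Inertial Momentum Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) with sampled clients has two sources of randomness: gradient noise within a client and heterogeneity between clients. The convergence theorem for the multi-step inertial method FedMIM charges $\epsilon^{-4}$ rounds for each of them. We propose a high-order inertial method, FedHIM, that separates the two. Under weaker assumptions, its round complexity is never worse, and it improves with the smoothness of the global objective $f$. If the $p$-th derivative of $f$ is Lipschitz, then $T$ rounds with $S$ clients and $K$ local steps give
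$\E\|\nabla f\|^2=\mathcal O\big((SKT)^{-2p/(3p+1)}+(ST)^{-2/3}+T^{-1}\big)$.
Heterogeneity does not enter the first term, and the sample losses need not be smooth. Analytic objectives need $\widetilde{\mathcal O}(\epsilon^{-3})$ rounds. Under $(G,B)$-dissimilarity, the step size restriction improves from a factor $B^2$ to $1+B/S$. We prove a lower bound for zero-respecting algorithms that matches the noise and heterogeneity terms simultaneously in the cross-device regime. Under the Polyak--{\L}ojasiewicz condition and $p\ge2$, the leading term contains no condition number.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning trains one model on data held by many clients, only a few of which are contacted in each round \cite{fedavg}. The server's information is therefore random for two reasons. Each client estimates its gradient from samples, with variance $\sigma^2$. The clients also disagree with each other, by an amount that the $(G,B)$-dissimilarity condition describes. More local computation reduces the first error but not the second.

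Liu \textit{et al.} \cite{fedmim} proposed FedMIM, in which past increments of the global model shift both the local iterate and the point where the gradient is taken. Let $L$ be the smoothness constant and $\Delta$ the initial gap. With its best step size, and ignoring its drift terms, their main theorem guarantees $\E\|\nabla f\|^2\le\epsilon^2$ after
\begin{equation}\label{eq:source}
T\asymp\frac{L\Delta}{S\epsilon^4}\Big(\frac{\sigma^2}{K}+G^2\Big)+\frac{B^2L\Delta}{\epsilon^2}
\end{equation}
rounds. The last term comes from the condition $64\eta_lKLB^2<1$ on the local step size $\eta_l$ in their proof. That proof also assumes a uniform bound on the averaged stochastic gradients. Additional inertial steps do not improve the guarantee, and the speedup in $K$ ends at $K\approx\sigma^2/G^2$.

Each of the two errors has a known remedy. Extrapolated momentum uses the smoothness of $f$ to suppress noise \cite{nigt,he}, but it treats heterogeneity as further noise. Recursive variance reduction suppresses heterogeneity \cite{spider,patel}, but it accumulates noise unless every sample loss is smooth.

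In this paper, we obtain both benefits in one method, FedHIM. Over short time spans, clients differentiate the gradient along the inertial direction with a rule of order $J$. Over long time spans, they compare the current model with earlier global models at dyadic lags. FedHIM is a different algorithm from FedMIM, but it uses the same oracle and the same client sampling.

\begin{algorithm}[t]
\small
\caption{Federated High-Order Inertial Momentum (FedHIM)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE model $x_0$, step size $\eta$, order $J$, radius $r$, block length $m$, epoch length $M=2^Qm$, a multiple $U$ of $M$.
\FOR{$t=0,1,\dots,U-1$}
\IF{$M$ divides $t$}
\STATE $v_t=$ mean of $M$ anchor rounds $\mathsf A(x_t)$
\ELSIF{$m$ divides $t$}
\STATE let $\ell$ be the largest integer such that $2^\ell m$ divides $t$, and set $t'=t-2^\ell m$
\STATE $v_t=v_{t'}+$ mean of $b_\ell=\lceil m(2^{\ell/2}+2^{(3\ell-Q)/2})\rceil$ look-back rounds $\mathsf B(x_t,x_{t'})$
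\ELSE
\STATE $v_t=v_{t-1}+$ one inertial round $\mathsf C(x_{t-1},\delta_{t-1})$
\ENDIF
\STATE $\delta_t=-\eta v_t$ and $x_{t+1}=x_t+\delta_t$
\ENDFOR
\ENSURE $x^{\rm out}$, drawn uniformly from $x_0,\dots,x_{U-1}$.
\end{algorithmic}
\end{algorithm}

\textbf{Contribution.} Our results are as follows.
\begin{itemize}
\item Theorem~\ref{thm1} needs no assumption beyond those of \cite{fedmim}. It replaces $L$ in the leading term of \eqref{eq:source} by an effective curvature $\cL\le3L$, moves $G$ from order $\epsilon^{-4}$ to order $\epsilon^{-3}$, and replaces the factor $B^2$ by $1+B/S$. If the $p$-th derivative of $f$ is $H$-Lipschitz, then $\cL\le3H^{1/p}\epsilon^{1-1/p}$ for every $p$.
\item Theorem~\ref{thm2} treats the Polyak--{\L}ojasiewicz (PL) case. For $p\ge2$ its leading term is $(G^2+\sigma^2/K)/(S\epsilon^2)$, with no condition number and no logarithm.
\item Theorem~\ref{thm3} is a lower bound. For many clients of smoothness order $p$, $B=1$ and small $\epsilon$, it identifies the round complexity of zero-respecting methods as
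\begin{equation}\label{eq:law}
\Theta_p\Big(\frac{\Delta}{S\epsilon^3}\Big[\frac{\sigma^2}{K\rho(\epsilon)}+\frac{G^2}{\rho(G)}\Big]\Big),\qquad
\rho(a):=\max\Big\{\frac aL,\Big(\frac aH\Big)^{1/p}\Big\}.
\end{equation}
Thus noise is paid for at the length scale $\rho(\epsilon)$, and heterogeneity at the larger scale $\rho(G)$.
\end{itemize}

\section{Related Work}

We group the closest results by technique. Table~\ref{tab} compares their guarantees.

\textbf{Variance reduction.} Karimireddy \textit{et al.} \cite{scaffold} introduced control variates in FL, and Jhunjhunwala \textit{et al.} \cite{fedvarp} keep them at the server. SCAFFOLD-M of Cheng \textit{et al.} \cite{cheng} has the best bound we know of for arbitrary heterogeneity and a bounded-variance oracle. Patel \textit{et al.} \cite{patel} reach $\epsilon^{-3}$, but they need smooth stochastic gradients and two evaluations on the same sample. Tovmasyan \textit{et al.} \cite{tovmasyan} study the separate benefit of local descent under Hessian similarity. Our dyadic schedule follows the nested estimator of Zhou \textit{et al.} \cite{snvrg} and the tree estimator of Arora \textit{et al.} \cite{arora}.

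\textbf{Momentum and extrapolation.} FedMIM extends the client-level momentum of Xu \textit{et al.} \cite{fedcm}. Zaccone \textit{et al.} \cite{zaccone} show that classical momentum remains sensitive to heterogeneity under cyclic participation. On a single machine, the gradient transport of Arnold \textit{et al.} \cite{igt} gives $\epsilon^{-7/2}$ for $p=2$ \cite{nigt}. He \cite{he} obtains $\widetilde{\mathcal O}(\epsilon^{-3-1/p})$ for all $p$, with constants that grow factorially in $p$. That exponent is therefore not ours. Applied to cohort averages, however, these methods see the variance $(G^2+\sigma^2/K)/S$, so $G$ stays in the leading term. Our inertial round combines three known ideas: integrating Hessian-vector products along the path \cite{arjevani2}, sampling a point of a segment \cite{o2nc}, and randomized high-order differences \cite{pt}. Wu \textit{et al.} \cite{wu} use differences of growing order to get order-uniform constants in bilevel optimization.

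\textbf{Lower bounds.} We start from the chain of Carmon \textit{et al.} \cite{carmon}. Hiding its frontier coordinate is due to Arjevani \textit{et al.} \cite{arjevani1,arjevani2}, whose work contains the single-machine form of our noise bound. Alternating the links between machines is due to Arjevani and Shamir \cite{as}. Peng \textit{et al.} \cite{peng} prove finite-sum lower bounds for individually smooth components, and Zhou \cite{zhou26} settles the deterministic problem for $p=2,3$.

\begin{table}[t]
\centering
\caption{Rounds to reach an $\epsilon$-stationary point. Initialization costs and constants depending on $p$ are omitted.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Rounds & Further requirements\\
\midrule
FedMIM \cite{fedmim} & $\frac{L\Delta(\sigma^2/K+G^2)}{S\epsilon^4}+\frac{B^2L\Delta}{\epsilon^2}+$ drift terms & bounded averaged gradients\\[3pt]
SCAFFOLD-M \cite{cheng} & $\frac{L\Delta\sigma^2}{SK\epsilon^4}+\frac{L\Delta}{\epsilon^2}\big(1+\frac{N^{2/3}}{S}\big)$ & control variates\\[3pt]
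MB-STORM \cite{patel} & $\frac{L\Delta(G+\sigma/\sqrt K)}{S\epsilon^3}+\frac{L\Delta}{\epsilon^2}$ & smooth stochastic gradients, $B=1$\\[3pt]
He \cite{he} on cohort averages & $\widetilde{\mathcal O}(\epsilon^{-3-1/p})$, with $G$ in the leading coefficient & $f$ of order $p$, $B=1$\\[3pt]
\midrule
FedHIM, Option I & $\frac{H^{1/p}\Delta\sigma^2}{SK\epsilon^{3+1/p}}+\frac{L\Delta(G+\sigma/\sqrt K)}{S\epsilon^3}+\frac{L\Delta}{\epsilon^2}\big(1+\frac BS\big)$ & $f$ of order $p$ (none if $p=1$)\\[3pt]
FedHIM, Option II & $\frac{H^{1/p}\Delta\sigma^2}{SK\epsilon^{3+1/p}}+\frac{L\Delta\sigma}{S\sqrt K\epsilon^3}+\frac{L\Delta}{\epsilon^2}\big(1+\frac{\sqrt N}S\big)$ & the same, and control variates\\
\bottomrule
\end{tabular}
\end{table}

\section{FedHIM: Federated High-Order Inertial Momentum}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:alg} defines the three kinds of round used in Algorithm~\ref{alg}.

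\subsection{Problem Setup}\label{sec:setup}
We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\R^d$, and assume $f(x_0)-f_*\le\Delta$, where $f_*=\inf f$. In each round a cohort of $S$ distinct clients is drawn uniformly, independently of the past. Each of them performs $K$ local steps. A step evaluates at most two stochastic gradients $g_i(\cdot)$, each on a fresh sample. FedMIM uses one per step, which is a factor of two in computation.

\textbf{Notations.} The norm is Euclidean, and $\partial_w$ is the derivative along a unit vector $w$. We write $T$ for the number of rounds and $U$ for the number of model updates. The symbols $\mathcal O$ and $\lesssim$ hide absolute constants unless we say otherwise.

\subsection{FedHIM Algorithm}\label{sec:alg}
For $j=1,\dots,J$ put
\[
\theta_j=\frac{(2j-1)\pi}{2J},\qquad a_j=\sin\theta_j,\qquad q_j=\frac1{2J^2\sin^2(\theta_j/2)}.
\]
By Lemma~\ref{lem:riesz}, $q$ is a probability vector, and
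\begin{equation}\label{eq:D}
\mathcal D\psi(y;w)=\frac J{2r}\sum_{j=1}^J(-1)^{j+1}q_j\big[\psi(y+ra_jw)-\psi(y-ra_jw)\big]
\end{equation}
equals $\partial_w\psi(y)$ when $\psi$ is a polynomial of degree at most $J$. The error of this rule on our objective is
\[
\omega=\omega_J(r):=\sup\|\mathcal D\nabla f(y;w)-\partial_w\nabla f(y)\|,
\]
where the supremum is over all $y$ and unit $w$ for which the derivative exists. Any upper bound may be used in place of $\omega$.

In each round, every sampled client averages $K$ independent copies of one of the following vectors. The server then averages the $S$ messages.
\begin{itemize}
\item \emph{Anchor} $\mathsf A(x)$: the vector $g_i(x)$.
\item \emph{Look-back} $\mathsf B(x,y)$: the vector $g_i(x)-g_i(y)$.
\item \emph{Inertial} $\mathsf C(x,\delta)$: draw $u$ uniformly from $[0,1]$ and $j$ from $q$. With $y=x+u\delta$ and $w=\delta/\|\delta\|$, the vector is
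\[
(-1)^{j+1}\frac{J\|\delta\|}{2r}\big[g_i(y+ra_jw)-g_i(y-ra_jw)\big].
\]
It is $0$ if $\delta=0$.
\end{itemize}
The inertial round estimates $\nabla f(x+\delta)-\nabla f(x)$. Its noise is proportional to $\|\delta\|$, as it would be if the sample losses were smooth. The price is a bias of at most $\omega\|\delta\|$, which involves only the global objective. Local points move by inertia alone, so there is no client drift.

The method just described is \emph{Option I}. Its clients are stateless, and each uploads one vector per round. \emph{Option II} adds a server table $c_1,\dots,c_N$ with mean $\bar c$. The table is filled by one initial pass over all clients, in which $c_i$ is the mean of $K$ stochastic gradients at $x_0$. As in \cite{cheng}, we allow this pass, and we charge it $\lceil N/S\rceil$ rounds. In an anchor round the server replaces the message $\hat g_i$ by $\hat g_i-c_i+\bar c$. The table is frozen during the $M$ anchor rounds of an epoch. Afterwards, each client that appeared in them has $c_i$ overwritten by its last message.

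\section{Convergence Analysis}

We use the following assumptions.

\begin{assumption}\label{a1}
For all $x,y$: $\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$.
\end{assumption}
\begin{assumption}\label{a2}
For all $x$ and $i$: $\E g_i(x)=\nabla f_i(x)$ and $\E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a3}
For some $G\ge0$, $B\ge1$ and all $x$: $\frac1N\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$.
\end{assumption}
\begin{assumption}\label{a4}
For an integer $p\ge2$, one of the following holds for all $x$, all unit $w$ and all $s\in\R$:
\begin{itemize}
\item[(a)] $\|\partial_w^{p-1}\nabla f(x+sw)-\partial_w^{p-1}\nabla f(x)\|\le H|s|$;
\item[(b)] $\frac1N\sum_i\|\partial_w^{p-1}\nabla f_i(x+sw)-\partial_w^{p-1}\nabla f_i(x)\|^2\le H^2s^2$.
\end{itemize}
\end{assumption}
\begin{assumption}\label{a5}
For some $\mu\in(0,L]$ and all $x$: $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$.
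\end{assumption}

Assumptions~\ref{a2}, \ref{a3} and \ref{a5} are those of \cite{fedmim}. Assumption~\ref{a1} is weaker than theirs, which asks every client to be $L$-smooth. It implies that $f$ is $L$-smooth. Let $L_h\le L$ be a constant for which Assumption~\ref{a1} holds with $f_i-f$ in place of $f_i$. For Option II we take $L_h=L$.

Assumption~\ref{a4} is optional, and Theorems~\ref{thm1} and \ref{thm2} do not use it. Part (a) holds if $\nabla^pf$ is $H$-Lipschitz, and (b) implies (a). By ``$p=1$'' we mean $H=L$ and no additional assumption. The function $\rho$ is defined in \eqref{eq:law}. All proofs are in the Appendix.

\begin{theorem}\label{thm1}
Let Assumptions~\ref{a1} and \ref{a2} hold. For Option I, let Assumption~\ref{a3} hold and $SM\ge8B^2$. For Option II, let $SM\ge2N$. Suppose $\eta\le1/(2\max\{L,\Lambda\})$, where
\[
\Lambda^2=\frac{21L_h^2M}{S}+(m-1)\Big(\frac{2JL^2}{S}+\frac{J^2\sigma^2}{r^2SK}\Big)+2(m-1)^2\omega^2 .
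\]
Then Algorithm~\ref{alg} uses at most $5U$ rounds, besides the initial pass of Option II, and
\begin{equation}\label{eq:main}
\frac1U\sum_{t=0}^{U-1}\E\|\nabla f(x_t)\|^2\le\frac{4\Delta}{\eta U}+\frac{40\sigma^2}{SKm}+\frac{8G^2}{SM}.
\end{equation}
The last term is absent for Option II.

Given $\epsilon>0$, let $n=B^2+G^2/\epsilon^2$ for Option I and $n=N$ for Option II, and put
\[
\cL=\omega_J(r)+J\epsilon/r .
\]
For every $J$ and $r$ there are $m,M,\eta,U$ such that $\E\|\nabla f(x^{\rm out})\|^2\le\epsilon^2$ and
\begin{equation}\label{eq:T}
T\lesssim\frac{\cL\Delta\sigma^2}{SK\epsilon^4}+\frac{L_h\Delta\sqrt n}{S\epsilon^2}+\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sqrt J\sigma}{S\sqrt K\epsilon}\Big)+1+\frac nS+\frac{\sigma^2}{SK\epsilon^2}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor1}
Under Assumption~\ref{a1}, the following hold.
\begin{itemize}
\item[(i)] The choice $J=1$, $r=\epsilon/L$ gives $\cL\le3L$.
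\item[(ii)] If $\nabla^2f$ is uniformly continuous, the choice $J=1$, $r=\sqrt\epsilon$ gives $\cL\to0$ as $\epsilon\to0$.
\item[(iii)] Under Assumption~\ref{a4}(a), the choice $J=p$, $r=(p!\,\epsilon/H)^{1/p}$ gives $\cL\le3H^{1/p}\epsilon^{1-1/p}$.
\item[(iv)] If Assumption~\ref{a4}(a) holds for every $p$ with $H=A\,p!/R^p$, and $\epsilon\le A/3$, then (iii) with $p=\lceil\log(A/\epsilon)\rceil$ gives $\cL\lesssim(\epsilon/R)\log(A/\epsilon)$.
\item[(v)] Under Assumptions~\ref{a3} and \ref{a4}(b) with $B=1$ and $G>0$, one may take $L_h\le3G/\rho(G)$ in Option I.
\end{itemize}
\end{corollary}

\begin{remark}
We may assume $\epsilon^2<2L\Delta$, since otherwise $x_0$ is already $\epsilon$-stationary. With choice (i), Option I then needs
\[
T\lesssim\frac{L\Delta\sigma^2}{SK\epsilon^4}+\frac{L\Delta G}{S\epsilon^3}+\frac{L\Delta}{\epsilon^2}\Big(1+\frac BS\Big)+\frac{B^2+G^2/\epsilon^2}{S}
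\]
rounds. Up to a constant this never exceeds \eqref{eq:source}. Likewise, Option II is never worse than SCAFFOLD-M once the initial pass is counted for both.
\end{remark}

\begin{remark}
The exponent improves with the smoothness of $f$. Choice (ii) gives $T=o(\epsilon^{-4})$. Choice (iii) gives the rate
\[
\E\|\nabla f(x^{\rm out})\|^2=\mathcal O\big((SKT)^{-2p/(3p+1)}+(ST)^{-2/3}+T^{-1}\big),
\]
with problem constants suppressed. The coefficient of the first term does not involve $G$, $B$, $N$ or $L$. Choice (iv) covers analytic objectives and gives $T=\mathcal O(\epsilon^{-3}\log(1/\epsilon))$. Up to the logarithm, this is the order that \cite{patel} reaches with smooth stochastic gradients.
\end{remark}

\begin{theorem}\label{thm2}
Let Assumptions~\ref{a1}--\ref{a3} and \ref{a5} hold. Let $\kappa=L/\mu$ and $\epsilon^2\le\mu\Delta$. For every $J$ and $r$, restarting Option I yields a point with $\E\|\nabla f\|^2\le\epsilon^2$ and $\E f-f_*\le\epsilon^2/(2\mu)$ after
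\[
T\lesssim\frac{G^2+(1+\cL/\mu)\sigma^2/K}{S\epsilon^2}+\frac{\kappa(G+\sqrt J\sigma/\sqrt K)}{S\epsilon}+\Big(\kappa+\frac{\kappa B+B^2}{S}\Big)\log\frac{4\mu\Delta}{\epsilon^2}
\]
rounds.
\end{theorem}

\begin{remark}
The PL theorem of \cite{fedmim} needs $\kappa(G^2+\sigma^2/K)/(S\epsilon^2)$ rounds, times a logarithm. In Theorem~\ref{thm2}, $\kappa$ never multiplies $G^2$. In cases (ii)--(iv) of Corollary~\ref{cor1} we have $\cL\le\mu$ for small $\epsilon$, so $\kappa$ leaves the leading term altogether.
\end{remark}

We now turn to optimality. An algorithm is \emph{zero-respecting} if it starts at $0$ and every query, as well as the output, is supported on coordinates where some already observed gradient is nonzero. A client observes all gradients of earlier rounds and its own earlier gradients of the current round. Each sampled client may make $2K$ adaptive queries per round. We also grant a free initial pass in which all clients are queried at $0$. This class contains FedMIM, the other methods of Table~\ref{tab}, and both options of FedHIM.

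\begin{theorem}\label{thm3}
There are an absolute constant $n_0$ and, for each $p\ge1$, a constant $c_p\in(0,1)$ with the following property. Let $n=\min\{N,B^2+G^2/\epsilon^2\}\ge n_0$. Consider the instances with gap at most $\Delta$ that satisfy Assumptions~\ref{a1}--\ref{a3} and one of the two forms of Assumption~\ref{a4}. Set
\[
\bar\rho=\max\{\rho(\epsilon),\sqrt n\,\epsilon/L\}\ \text{ for form (a)},\qquad \bar\rho=\rho(\sqrt n\,\epsilon)\ \text{ for form (b)},
\]
and suppose $\epsilon\bar\rho\le c_p\Delta$. A zero-respecting algorithm that attains $\E\|\nabla f\|^2\le\epsilon^2$ in $T$ rounds on all these instances has
\begin{equation}\label{eq:lb}
T\ge c_p\frac\Delta\epsilon\Big(\frac{\sigma^2}{SK\epsilon^2\rho(\epsilon)}+\frac n{S\bar\rho}+\frac1{\rho(\epsilon)}\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor2}
Under the hypotheses of Theorem~\ref{thm3}, FedHIM attains \eqref{eq:lb} up to a factor depending only on $p$ in each of these cases:
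\begin{itemize}
\item[(i)] $p=1$;
\item[(ii)] form (a), with $L\rho(\epsilon)\le\sqrt n\,\epsilon$ and $S\le\sqrt n$;
\item[(iii)] form (b), with $B=1$, $N\ge1+G^2/\epsilon^2$ and $L^2\rho(\epsilon)+LS\epsilon\le G^2/\rho(G)$. Here the complexity is \eqref{eq:law}.
\end{itemize}
\end{corollary}

\begin{remark}
If $G>0$, the conditions listed in (ii) and (iii) hold for all small $\epsilon$ once $N$ is large enough. They do not involve $\sigma$ or $K$. Case (i) with $G=0$ shows that the factor $B/S$ cannot be removed.

The lower bound has two limits. It covers only zero-respecting algorithms, and its heterogeneous instances are smooth in the mean-square sense of Assumption~\ref{a1}, not client by client. The upper bound is also not optimal in every regime. For $p\ge2$, large cohorts and little noise, acceleration improves the term $L\Delta/\epsilon^2$; see \cite{zhou26}.
\end{remark}

\section{Conclusion}
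FedHIM uses inertia to differentiate the gradient along the optimization path, and dyadic comparisons to control the disagreement between clients. Its bound improves the FedMIM guarantee under weaker assumptions. It keeps the linear speedup in $SK$ at every smoothness order, and it is optimal among zero-respecting methods in the regimes of Corollary~\ref{cor2}. The results are theoretical: we report no experiments, and the tuning uses the problem constants. Adapting to unknown constants and accelerating the term $L\Delta/\epsilon^2$ remain to be done.

\appendix

\subsection{Preliminary Lemmas}
The variance of a random vector $X$ means $\E\|X-\E X\|^2$.

\begin{lemma}\label{lem:cohort}
Suppose each sampled client $i$ independently returns the mean of $K$ independent copies of $X_i+\xi_i$, where $\E[\xi_i\mid X_i]=0$ and $\E\|\xi_i\|^2\le\beta^2$. Then the cohort average has mean $\frac1N\sum_i\E X_i$. For any fixed vector $c$, its variance is at most
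\[
\frac1{SN}\sum_i\E\|X_i-c\|^2+\frac{\beta^2}{SK}.
\]
\end{lemma}
\begin{proof}
The expected variance given the cohort is at most $\frac1{SKN}\sum_i(\E\|X_i-\E X_i\|^2+\beta^2)$. The mean given the cohort is a sample mean without replacement, so its variance is at most $\frac1{SN}\sum_i\|\E X_i-c\|^2$. Add the two bounds and use $K\ge1$.
\end{proof}

\begin{lemma}\label{lem:riesz}
We have $\sum_jq_j=1$ and $\sum_jq_ja_j^2=1/J$. Let $\psi$ take values in a Euclidean space, and let $2\le p\le J+1$. If the $(p-1)$-th derivative of $s\mapsto\psi(y+sw)$ is $H$-Lipschitz, then
\[
\|\mathcal D\psi(y;w)-\partial_w\psi(y)\|\le Hr^{p-1}/p!.
\]
\end{lemma}
\begin{proof}
Riesz's interpolation formula \cite{riesz} states that every trigonometric polynomial $\mathcal T$ of degree at most $J$ satisfies
\[
\mathcal T'(0)=\frac1{4J}\sum_{j=1}^{2J}\frac{(-1)^{j+1}\mathcal T(\theta_j)}{\sin^2(\theta_j/2)},\qquad\theta_j=\frac{(2j-1)\pi}{2J}.
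\]
Pairing $\theta_j$ with $\theta_{2J+1-j}=2\pi-\theta_j$ gives $\mathcal T'(0)=\frac J2\sum_{j\le J}(-1)^{j+1}q_j[\mathcal T(\theta_j)-\mathcal T(-\theta_j)]$. Taking $\mathcal T(\theta)=\sin J\theta$ gives $\sum_jq_j=1$. Taking $\mathcal T(\theta)=P(r\sin\theta)$ shows that \eqref{eq:D} is exact on polynomials $P$ of degree at most $J$. Next, $q_ja_j^2=(1+\cos\theta_j)/J^2$ and $\sum_{j\le J}\cos\theta_j=0$, which gives the second identity.

The Taylor polynomial of degree $p-1$ of $s\mapsto\psi(y+sw)$ has remainder at most $H|s|^p/p!$. Since $0<a_j\le1$ and $p\ge2$, the error of $\mathcal D$ is at most
\[
\frac Jr\sum_jq_j\frac{H(ra_j)^p}{p!}\le\frac{Hr^{p-1}}{p!}\,J\sum_jq_ja_j^2=\frac{Hr^{p-1}}{p!}.
\]
\end{proof}

\begin{lemma}[{\cite[Lemmas 1--3]{carmon}}]\label{lem:chain}
Let $\Psi(s)=0$ for $s\le1/2$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-u^2/2}du$. Both functions are smooth, and they and each of their derivatives are bounded. For $z\in\R^D$ set $z_0=1$ and
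\[
F(z)=\sum_{j=1}^D\big[\Psi(-z_{j-1})\Phi(-z_j)-\Psi(z_{j-1})\Phi(z_j)\big].
\]
Then $F(0)-\inf F\le12D$. For each $k\ge1$, the derivative $\nabla^kF$ is Lipschitz with a constant $\ell_k$ that does not depend on $D$. If $|z_j|<1$ for some $j\in\{1,\dots,D\}$, then $\|\nabla F(z)\|>1$.
\end{lemma}

\subsection{Key Lemmas}
We use the notation
\[
\varsigma^2=\frac{\sigma^2}{SK},\qquad\zeta(x)^2=\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2,\qquad
W=\sum_{t<U}\E\|\delta_t\|^2,\qquad\Gamma=\sum_{t<U}\E\|\nabla f(x_t)\|^2.
\]
By the triangle inequality, $\zeta$ is $L_h$-Lipschitz. Under Assumption~\ref{a3}, $\zeta^2\le G^2+(B^2-1)\|\nabla f\|^2$.

\begin{lemma}\label{lem:rounds}
Conditionally on all earlier rounds, the following hold.
\begin{itemize}
\item $\mathsf A(x)$ has mean $\nabla f(x)$. Its variance is at most $\zeta(x)^2/S+\varsigma^2$ in Option I, and at most $\frac1{SN}\sum_i\|\nabla f_i(x)-c_i\|^2+\varsigma^2$ in Option II.
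\item $\mathsf B(x,y)$ has mean $\nabla f(x)-\nabla f(y)$ and variance at most $L_h^2\|x-y\|^2/S+2\varsigma^2$.
\item The mean of $\mathsf C(x,\delta)$ is within $\omega\|\delta\|$ of $\nabla f(x+\delta)-\nabla f(x)$. Its variance is at most $V\|\delta\|^2$, where $V=JL^2/S+J^2\varsigma^2/(2r^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cohort} to $\mathsf A$ with $c=\nabla f(x)$ or $c=\bar c$, and to $\mathsf B$ with $c=\nabla f(x)-\nabla f(y)$.

The mean of $\mathsf C$ is $\|\delta\|\int_0^1\mathcal D\nabla f(x+u\delta;w)\,du$. The map $u\mapsto\nabla f(x+u\delta)$ is Lipschitz, so
\[
\nabla f(x+\delta)-\nabla f(x)=\|\delta\|\int_0^1\partial_w\nabla f(x+u\delta)\,du .
\]
This gives the bias bound. For the variance, let $X_i$ be the inertial vector computed with exact gradients. Assumption~\ref{a1} and Lemma~\ref{lem:riesz} give
\[
\frac1N\sum_i\E\|X_i\|^2\le\frac{J^2\|\delta\|^2}{4r^2}\sum_jq_jL^2(2ra_j)^2=JL^2\|\delta\|^2.
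\]
The gradient noise has second moment at most $J^2\|\delta\|^2\sigma^2/(2r^2)$. Now use Lemma~\ref{lem:cohort} with $c=0$.
\end{proof}

By Lemma~\ref{lem:rounds} and induction on the rounds, all iterates and messages have finite second moments. Call $[kM,(k+1)M)$ the $k$-th epoch, and write $y_k=x_{kM}$. Define the accumulated anchor error
\[
\mathcal A=M\sum_{k<U/M}\E\|v_{kM}-\nabla f(y_k)\|^2 .
\]
Let $\iota=1$ for Option I and $\iota=0$ for Option II.

\begin{lemma}\label{lem:anchor}
Under the hypotheses of Theorem~\ref{thm1},
\[
\mathcal A\le\frac{3U\varsigma^2}{M}+\frac{8L_h^2M}{S}W+\frac{2\iota(UG^2+B^2\Gamma)}{SM}.
\]
\end{lemma}
\begin{proof}
\emph{Option I.} Lemma~\ref{lem:rounds} gives $\mathcal A\le U\varsigma^2/M+\frac1S\sum_k\E\zeta(y_k)^2$. For every $t$ in epoch $k$,
\[
\zeta(y_k)^2\le2\zeta(x_t)^2+2L_h^2\|x_t-y_k\|^2\le2G^2+2B^2\|\nabla f(x_t)\|^2+2L_h^2M\sum_{s\in\text{epoch }k}\|\delta_s\|^2 .
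\]
Average over $t$ in the epoch and sum over $k$.

\emph{Option II.} At the start of epoch $k$, write $c_i=\nabla f_i(y^{(i)})+\xi_i$, where $y^{(i)}$ is the point at which $c_i$ was computed. The round in which this happened depends only on the cohorts, which are independent of the samples. Hence $\E\|\xi_i\|^2\le\sigma^2/K$. Put
\[
Z_k^2=\frac1N\sum_i\|\nabla f_i(y_k)-\nabla f_i(y^{(i)})\|^2 .
\]
Lemma~\ref{lem:rounds} gives $\mathcal A\le3U\varsigma^2/M+\frac2S\sum_k\E Z_k^2$.

A client misses all anchor rounds of epoch $k$ with probability $(1-S/N)^M\le e^{-2}<1/4$, independently of the past. Otherwise its point $y^{(i)}$ becomes $y_k$. By Assumption~\ref{a1},
\[
\E Z_{k+1}^2\le\tfrac12\E Z_k^2+2L^2\E\|y_{k+1}-y_k\|^2 .
\]
Since $Z_0=0$ and $\sum_k\E\|y_{k+1}-y_k\|^2\le MW$, we get $\sum_k\E Z_k^2\le4L^2MW$.
\end{proof}

\begin{lemma}\label{lem:track}
Under the hypotheses of Theorem~\ref{thm1},
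\[
\sum_{t<U}\E\|v_t-\nabla f(x_t)\|^2\le\frac{20U\varsigma^2}{m}+\frac{4\iota(UG^2+B^2\Gamma)}{SM}+\Lambda^2W .
\]
\end{lemma}
\begin{proof}
Unroll the definition of $v_t$. It is a sum of one anchor estimate, at most one look-back estimate of each level $\ell<Q$, and at most $m-1$ inertial estimates. Which estimates occur depends only on $t$. The quantities they estimate telescope to $\nabla f(x_t)$.

The fluctuations of these estimates around their conditional means are martingale differences, hence orthogonal in $L^2$. Only the inertial estimates are biased. Therefore $\E\|v_t-\nabla f(x_t)\|^2$ is at most twice the sum of the expected conditional variances, plus twice the expected squared norm of the total bias. We sum each contribution over $t$.

\emph{Anchors.} These contribute $\mathcal A$.

\emph{Look-back estimates.} Let $h=2^\ell m$. An estimate of level $\ell$ made at time $b$ has conditional variance at most
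\[
\frac1{b_\ell}\Big(\frac{L_h^2h}{S}\sum_{s=b-h}^{b-1}\|\delta_s\|^2+2\varsigma^2\Big).
\]
It occurs in $v_t$ exactly when $b\le t<b+h$. For a fixed level, the intervals $[b-h,b)$ are disjoint. So level $\ell$ contributes at most
\[
\frac{L_h^2h^2}{Sb_\ell}W+\frac{2U\varsigma^2}{b_\ell}\le2^{(\ell-Q)/2}\frac{L_h^2M}{S}W+2^{-\ell/2}\frac{2U\varsigma^2}{m}.
\]
Here we used $b_\ell\ge m2^{(3\ell-Q)/2}$ in the first term and $b_\ell\ge m2^{\ell/2}$ in the second. We have
\begin{equation}\label{eq:geo}
\sum_{\ell<Q}2^{(\ell-Q)/2}\le2.5,\qquad\sum_{\ell<Q}2^{-\ell/2}\le3.5 .
\end{equation}
All levels together therefore contribute at most $2.5L_h^2MW/S+7U\varsigma^2/m$.

\emph{Inertial estimates.} Each one occurs in at most $m-1$ of the vectors $v_t$. Their variances contribute at most $(m-1)VW$. By the Cauchy--Schwarz inequality, the squared biases contribute at most $(m-1)^2\omega^2W$.

Add these bounds, insert Lemma~\ref{lem:anchor} with $M\ge m$, and multiply by two.
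\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
\emph{Number of rounds.} An epoch has $M$ anchor rounds, $M-2^Q$ inertial rounds, and $2^{Q-\ell-1}$ look-back estimates of level $\ell$. By \eqref{eq:geo}, the look-back estimates use
\[
\sum_{\ell<Q}2^{Q-\ell-1}b_\ell\le2^Q+\frac M2\sum_{\ell<Q}\big(2^{-\ell/2}+2^{(\ell-Q)/2}\big)\le2^Q+3M
\]
rounds. So an epoch takes at most $5M$ rounds.

\emph{Descent.} Since $f$ is $L$-smooth and $\eta\le1/(2L)$,
\[
f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\frac1{4\eta}\|\delta_t\|^2+\frac\eta2\|v_t-\nabla f(x_t)\|^2 .
\]
Sum over $t$, take expectations and apply Lemma~\ref{lem:track}:
\[
\Gamma+\frac W{2\eta^2}\le\frac{2\Delta}\eta+\frac{20U\varsigma^2}m+\frac{4\iota(UG^2+B^2\Gamma)}{SM}+\Lambda^2W .
\]
We have $\Lambda^2\le1/(2\eta^2)$ and $4\iota B^2/(SM)\le1/2$. Rearranging gives \eqref{eq:main}.

\emph{Parameters.} Take $m=\lfloor120\varsigma^2/\epsilon^2\rfloor+1$. Let $M$ be the least number $2^Qm$, $Q\ge0$, with $SM\ge24n$. Let $\eta=1/(2\max\{L,\Lambda\})$, and let $U$ be the least positive multiple of $M$ with $U\ge12\Delta/(\eta\epsilon^2)$. The conditions on $M$ hold, and each term of \eqref{eq:main} is at most $\epsilon^2/3$.

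Now $m-1\le120\varsigma^2/\epsilon^2$ and $M\le m+48n/S$. Since $L_h\le L$,
\[
\frac1\eta\lesssim L+\frac{L_h\sqrt n}S+\frac{\sqrt JL\varsigma}{\sqrt S\,\epsilon}+\frac{\varsigma^2}{\epsilon^2}\Big(\frac{J\epsilon}r+\omega\Big).
\]
Finally, $5U\le60\Delta/(\eta\epsilon^2)+5M$, and the initial pass of Option II costs at most $1+n/S$ rounds. This proves \eqref{eq:T}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor1}}
For $J=1$, the vector $\mathcal D\nabla f(y;w)$ is the mean of $\partial_w\nabla f(y+sw)$ over $|s|\le r$. So $\omega_1(r)\le2L$. If $f$ is twice differentiable, $\omega_1(r)$ is also at most the modulus of continuity of $\nabla^2f$ at $r$. This proves (i) and (ii).

For $a>0$ and $r=(p!\,a/H)^{1/p}$, the inequality $(p+1)^p\le3^pp!$ gives
\begin{equation}\label{eq:bal}
\frac{Hr^{p-1}}{p!}+\frac{pa}r=\frac{(p+1)a}r\le3H^{1/p}a^{1-1/p}.
\end{equation}
With $a=\epsilon$ and Lemma~\ref{lem:riesz}, this is (iii). Part (iv) follows from $(p!)^{1/p}\le p$ and $(A/\epsilon)^{1/p}\le e$.

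Part (v) is a Landau--Kolmogorov inequality. Let $\psi=N^{-1/2}(\nabla f_i-\nabla f)_{i\le N}$, with values in $\R^{Nd}$. Since $B=1$, we have $\|\psi\|\le G$, so $\|\mathcal D\psi\|\le JG/r$. Subtracting the mean over clients does not increase a mean square, so $\psi$ satisfies the hypothesis of Lemma~\ref{lem:riesz}. That lemma with $J=p$, together with \eqref{eq:bal} for $a=G$, gives $\|\partial_w\psi\|\le3H^{1/p}G^{1-1/p}$. Combine this with $L_h\le L$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm2}}
Put $\Delta_k=2^{-k}\Delta$ and $\epsilon_k^2=\mu\Delta_k$. Stage $k$ runs Option I from the previous output, with the parameters of Theorem~\ref{thm1} for $(\Delta_k,\epsilon_k)$.

The bound \eqref{eq:main} is affine in the initial gap. It therefore holds for a random starting point whose expected gap is at most $\Delta_k$. The output of stage $k$ has $\E\|\nabla f\|^2\le\epsilon_k^2$. By Assumption~\ref{a5}, its expected gap is at most $\epsilon_k^2/(2\mu)=\Delta_{k+1}$, so the induction continues.

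Stop after the first stage with $\epsilon_k\le\epsilon$. There are at most $\log_2(4\mu\Delta/\epsilon^2)$ stages, and the last one has $\epsilon_k^2>\epsilon^2/2$. By \eqref{eq:T}, the cost of stage $k$ is at most a constant times
\[
\frac{\varsigma^2}{\mu}\Big(\frac\omega{\epsilon_k^2}+\frac J{r\epsilon_k}\Big)+\frac{\kappa(G+\sqrt J\sigma/\sqrt K)}{S\epsilon_k}+\frac{G^2+\sigma^2/K}{S\epsilon_k^2}+\kappa+\frac{\kappa B+B^2}S .
\]
The terms containing $\epsilon_k$ form geometric series. Summing over $k$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm3}}
\emph{Frontier functions.} Fix a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$. With the notation of Lemma~\ref{lem:chain} and $z_{\ge j}=(z_j,\dots,z_D)$, define for $1\le j\le D$
\[
\phi_j(z)=-\Phi'(0)\,\Psi(|z_{j-1}|)\,z_j\,\chi(\|z_{\ge j}\|^2),\qquad O_j=\{z:|z_{j-1}|>\tfrac12,\ \|z_{\ge j}\|<\tfrac12\}.
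\]
These functions have three properties.
\begin{itemize}
\item[(P1)] The sets $O_j$ are pairwise disjoint. Outside $O_j$, the function $\phi_j$ and all its derivatives vanish. On $O_j$ we have $|z_j|<1$, so $\|\nabla F\|>1$.
\item[(P2)] For each $k\ge0$, $\|\partial_w^k\nabla\phi_j\|\le C_k$ with $C_k\ge1$ independent of $j$ and $D$. Indeed, $\Psi(|\cdot|)$ is smooth with bounded derivatives, and the derivatives of $y\mapsto y_1\chi(\|y\|^2)$ have bounds that do not depend on the dimension.
\item[(P3)] Let $F_\gamma=F+\sum_k(\gamma_k-1)\phi_k$ for real numbers $\gamma_k$. If $z_{\ge j}=0$, then $\partial_jF_\gamma(z)=\gamma_j\partial_jF(z)$ and $\partial_kF_\gamma(z)=0$ for $k>j$.
\end{itemize}
To check (P3), let $z_{\ge j}=0$ and $k\ge j$. Since $\Psi'(0)=0$,
\[
\partial_kF(z)=\partial_k\phi_k(z)=-\Phi'(0)\Psi(|z_{k-1}|),
\]
and this vanishes if $k>j$. For $l<k$, the derivative $\partial_k\phi_l(z)$ has the factor $z_k=0$. For $l=k+1$ it has the factor $\Psi'(0)=0$. For $l>k+1$, the function $\phi_l$ does not depend on $z_k$.

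\emph{Scaling.} For a length $\tau$ chosen below, let $D=\lfloor\Delta/(24\epsilon\tau)\rfloor$ and $f(x)=2\epsilon\tau F(x/\tau)$. We scale each $F_\gamma$ in the same way. The gap of $f$ is at most $\Delta$, and $\|\nabla f(x)\|>2\epsilon$ whenever the last coordinate of $x$ is zero. Every choice of $\tau$ below is at most $\bar\rho$ times a constant depending on $p$. So for small $c_p$ we have $D\ge2$ and $D\ge\Delta/(48\epsilon\tau)$.

Call the largest coordinate on which an observed gradient is nonzero the \emph{progress}. By (P3), it is at most one after the initial pass. Let $Y$ be its later increase. If $\E Y\le(D-1)/2$, Markov's inequality shows that the progress stays below $D$ with probability at least $1/2$. The output then has $\E\|\nabla f\|^2\ge2\epsilon^2$. Hence a successful algorithm has
\begin{equation}\label{eq:prog}
\E Y>(D-1)/2\ge\Delta/(192\,\epsilon\tau).
\end{equation}

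\emph{Noise.} Let all clients equal $f$, and let $\tau$ be a large multiple of $\rho(\epsilon)$, depending on $p$. Then Assumptions~\ref{a1}, \ref{a3} and \ref{a4}(b) hold. Put $\alpha=(1+\sigma^2/(4C_0^2\epsilon^2))^{-1}$. Each query draws a fresh Bernoulli variable $\xi$ with mean $\alpha$, and returns the gradient of the scaled $F_\gamma$ with all $\gamma_k=\xi/\alpha$.

This oracle is unbiased. By (P1) and (P2), its variance is at most $4\epsilon^2C_0^2(1/\alpha-1)=\sigma^2$. By (P3), a query raises the progress by at most one, and only if $\xi=1$. Thus $\E Y\le2\alpha SKT$. With \eqref{eq:prog}, this gives the first term of \eqref{eq:lb}.

\emph{Heterogeneity.} Let $n_0=16C_0^2+1$, and take any $\nu$ with $4\le\nu\le(n-1)/(4C_0^2)$. Then $\nu\le N$, so there are two disjoint sets of $\lceil N/\nu\rceil$ clients. Each contains a fraction $\alpha\in[1/\nu,2/\nu]$ of the clients. Let $I_j$ be the first set for odd $j$ and the second set for even $j$. Client $i$ holds the scaled version of $F_i:=F_\gamma$ with $\gamma_j=\mathbf 1\{i\in I_j\}/\alpha$, and its gradients are exact. The clients average to $f$.

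By (P1), at most one $\phi_j$ contributes at any point. The numbers $\gamma_j-1$ have mean zero over the clients, and mean square at most $\nu$. So for $k\ge0$,
\begin{equation}\label{eq:ms}
\frac1N\sum_i\|\partial_w^k\nabla F_i(z)\|^2\le\|\partial_w^k\nabla F(z)\|^2+C_k^2\nu\,\mathbf 1\{z\in\textstyle\bigcup_jO_j\}.
\end{equation}
Take $k=0$. After scaling, the last term is at most
\[
4C_0^2\nu\epsilon^2\le(n-1)\epsilon^2\le G^2+(B^2-1)\epsilon^2 .
\]
It is present only where $\|\nabla f\|>2\epsilon$. Hence Assumption~\ref{a3} holds.

For $k\ge1$, the scaled right side of \eqref{eq:ms} is at most $4\epsilon^2(\ell_k^2+C_k^2\nu)/\tau^{2k}$. Integrating along segments and applying Jensen's inequality, we obtain the following.
\begin{itemize}
\item Assumptions~\ref{a1} and \ref{a4}(a) hold when $\tau$ is a large multiple of $\max\{\rho(\epsilon),\sqrt\nu\,\epsilon/L\}$.
\item Assumptions~\ref{a1} and \ref{a4}(b) hold when $\tau$ is a large multiple of $\rho(\sqrt\nu\,\epsilon)$.
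\end{itemize}
The multiples depend only on $p$.

Suppose a round starts with progress $j-1$. By (P3), only a client in $I_j$ can reveal coordinate $j$. Such a client is not in $I_{j+1}$, so it cannot also reveal coordinate $j+1$, however many queries it makes. The progress therefore rises by at most one per round, and only if the cohort meets $I_j$. This has conditional probability at most $2S/\nu$. Hence
\[
\E Y\le T\min\{1,2S/\nu\}.
\]
With \eqref{eq:prog}, the choice $\nu=(n-1)/(4C_0^2)$ gives the second term of \eqref{eq:lb}, and $\nu=4$ gives the third. The largest of the three terms is at least a third of their sum. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor2}}
Use the option with the smaller $n$, and Option I in case (iii). By parts (i) and (iii) of Corollary~\ref{cor1}, some $J\le p$ and $r$ give $\cL\le3\epsilon/\rho(\epsilon)$. So the first term of \eqref{eq:T} matches the first term of \eqref{eq:lb}. The last three terms of \eqref{eq:T} are dominated by \eqref{eq:lb} because $\epsilon\rho(\epsilon)\le\epsilon\bar\rho\le\Delta$. The mixed term satisfies
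\begin{equation}\label{eq:mixed}
\frac{L\Delta\sigma}{S\sqrt K\epsilon^3}\le\frac{\Delta}{S\epsilon^3}\Big(\frac{\sigma^2}{K\rho(\epsilon)}+L^2\rho(\epsilon)\Big).
\end{equation}

In cases (i) and (ii), $\bar\rho=\sqrt n\,\epsilon/L$. Up to $c_p$, the second term of \eqref{eq:lb} is then $L\Delta\sqrt n/(S\epsilon^2)$. It dominates the second term of \eqref{eq:T} and the last term of \eqref{eq:mixed}. The remaining term $L\Delta/\epsilon^2$ is dominated by it when $S\le\sqrt n$. When $p=1$, that term is the third term of \eqref{eq:lb}.

In case (iii), $n\ge n_0$ gives $G\le\sqrt n\,\epsilon\le2G$. The second term of \eqref{eq:lb} is then of order $\Delta G^2/(S\epsilon^3\rho(G))$. It dominates the second term of \eqref{eq:T} by Corollary~\ref{cor1}(v). By hypothesis, it also dominates $L\Delta/\epsilon^2$ and the last term of \eqref{eq:mixed}. \hfill$\square$

\end{document}
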